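# The Exact Range of the Precision-Recall AUC at Fixed ROC AUC: A Corrected Minimum, with Refinements for Concave Curves and Tie-Free Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Mihelich, Castagnos and Dognin (2024) gave formulas for the largest and smallest Precision-Recall area ($AUC_{PR}$) compatible with a given ROC area ($AUC_{ROC}$) and class ratio. We show that their minimum is incorrect for every class ratio and every $AUC_{ROC}\in(0,1)$, and we determine the true one. It is attained by a unique curve, whose precision initially grows like the square root of recall. Their maximum is correct, so we obtain the exact set of attainable pairs of areas. We also find the exact range for concave ROC curves, which is strictly narrower than the published one at both ends. Finally, for rankings without ties of $m$ positives and $n$ negatives, we give the exact minimum of $AUC_{PR}$ and of average precision at fixed $AUC_{ROC}$, and their maximum to within $1/(8n)$.

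## 1. Introduction

How much does the $AUC_{ROC}$ of a binary classifier reveal about its $AUC_{PR}$? Let $a$ be the number of negatives per positive, and let $c=1-AUC_{ROC}$. The main theorem of Mihelich et al. (2024, Theorem 3.5) states that the minimum and maximum of $AUC_{PR}$ are

$$B(ac)=1-ac\ln\frac{1+ac}{ac}\qquad\text{and}\qquad M(c)=1-a\ln\frac{1+a}{1+a-c}.\tag{1}$$

The first formula is not a lower bound. Take six examples whose labels, by decreasing score, are $-,-,+,-,-,+$. Then $a=2$, $c=3/4$ and

$$AUC_{PR}=1-\ln\tfrac{54}{25}\approx0.2299,\qquad B(ac)=1-\tfrac32\ln\tfrac53\approx0.2338.$$

Appending negatives to this ranking changes neither number and brings $AUC_{ROC}$ arbitrarily close to 1.

Our contributions are as follows:

1. We find the true minimum for all $a>0$ and $0<c<1$, and show that every nearly minimal PR curve is close to one explicit curve (Theorem 3.3). The minimum lies strictly between $\frac89B(ac)$ and $B(ac)$, and the constant $\frac89$ is optimal (Corollary 3.5).

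2. We deduce the exact range of $AUC_{ROC}$ at fixed $AUC_{PR}$ (Theorem 3.7), and the exact condition under which two ROC areas determine the order of the PR areas (Corollary 4.1).

3. We find the exact range for concave ROC curves, which include those of all calibrated scores (Theorem 3.9).

4. For rankings without ties and any class sizes, we reduce the exact minimum to at most $m+1$ explicit candidates (Theorem 3.11). This replaces the lower bound of Joachims (2002) on average precision by the optimal one. We also locate the maximum to within $1/(8n)$ (Theorem 3.13). This is the only one of these extreme values that we do not always determine exactly.

## 2. Related Work

Davis & Goadrich (2006) showed that dominance of curves is the same in ROC and PR space, although the two areas can rank models differently. Boyd et al. (2012) computed the minimum of $AUC_{PR}$ when only the class ratio is known. Mihelich et al. (2024) added the constraint on $AUC_{ROC}$, and we use their variational formulation. They argue the maximum in detail and assert the minimum by analogy, which is where the error enters.

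The closest valid lower bound that we know comes from information retrieval. For a ranking with $m$ positives and $U$ misordered positive-negative pairs, Joachims (2002) proved that average precision satisfies

$$AP\ \ge\ \frac{\left(\sum_{i=1}^m\sqrt i\right)^2}{m\left(U+m(m+1)/2\right)}.\tag{2}$$

His relaxation places the $i$-th positive at a rank proportional to $\sqrt i$, so the square-root shape below goes back to him. These ranks need not be feasible: for a perfect ranking, (2) tends to $8/9$ as $m$ grows. We keep all the feasibility constraints, and identify exactly when the large-sample form of (2) is tight.

Su et al. (2013) computed both areas for concave curves made of two segments. The extremal curves of Theorem 3.9 belong to their family, and what we add is extremality among all concave curves. Hughes-Oliver (2018) relates concavity of the ROC curve to monotonicity of precision. Other recent work studies which mistakes each area prioritizes (McDermott et al., 2024) and the worst-case variance of average precision (Jiang, 2026).

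Three known ideas enter our proofs. Replacing a non-monotone optimizer by a partly constant one is the ironing of Myerson (1981). Decomposing average precision over the negatives is used by Yue et al. (2007). That an optimal allocation among S-shaped returns leaves at most one of them on its convex part is classical (Ginsberg, 1974).

## 3. Results

### 3.1. Notations

We fix $a>0$ and write $s=ac$. Tied scores are interpolated linearly in ROC space. Let $f(x)$ be the smallest false positive rate at which the ROC curve reaches recall $x$, and put $g=af$. The ROC curves of area $1-c$ correspond to the convex set

$$\mathcal G_s=\Big\{g:[0,1]\to[0,a]\ \text{nondecreasing},\ \int_0^1g=s\Big\},$$

where functions equal almost everywhere are identified. The precision at recall $x>0$ and the PR area are

$$p_g(x)=\frac{x}{x+g(x)},\qquad AUC_{PR}=T(g)=\int_0^1p_g(x)\,dx.$$

The value $B(s)$ in (1) is $T$ of the constant function $s$. The cases $c=0$ and $c=1$ force $g=0$ and $g=a$, with PR areas $1$ and $B(a)$.

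### 3.2. A family of worst-case curves

For $h>0$ and $0<t\le\min(h,1)$, define

$$g_{t,h}(x)=\begin{cases}(t+h)\sqrt{x/t}-x&\text{if }x\le t,\\ h&\text{if }x\ge t.\end{cases}$$

Since $t\le h$, this continuous function increases strictly from $0$ to $h$ on $[0,t]$. In particular, it determines $(t,h)$. Integration gives

$$S(t,h):=\int_0^1g_{t,h}=h-\frac{ht}{3}+\frac{t^2}{6},\tag{3}$$

$$P(t,h):=T(g_{t,h})=1-t+\frac{2t^2}{3(t+h)}-h\ln\frac{1+h}{t+h}.\tag{4}$$

To choose the junction $t$, put

$$w(x,h)=\frac{x}{(x+h)^2},\qquad J(t,h)=\int_t^1\big(w(x,h)-w(t,h)\big)\,dx.$$

The sign of the integrand is given by

$$w(x,h)-w(t,h)=\frac{(x-t)(h^2-xt)}{(x+h)^2(t+h)^2}.\tag{5}$$

**Lemma 3.1.** *For $0<h<1$, the function $J(\cdot,h)$ has exactly one zero $\tau(h)$ in $[0,h]$, and $h^2<\tau(h)<h$. Set $\tau(h)=1$ for $h\ge1$. Then $\tau$ is continuous on $(0,\infty)$, $J(\tau(h),h)=0$, and $J(t,h)>0$ for $0\le t<\tau(h)$. The pairs $(\tau(h),h)$ with $h<1$ are exactly*

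$$(t,h)=\Big(\frac{\theta}{\rho-1+\theta},\ \frac{1-\theta}{\rho-1+\theta}\Big),\qquad\theta=\frac{\rho\ln\rho-\rho+1}{(\rho-1)^2},\qquad\rho>1.\tag{6}$$

**Demonstration 3.2.** For $0\le t<\min(h,1)$,

$$\partial_tJ(t,h)=-\frac{(1-t)(h-t)}{(t+h)^3}<0.$$

If $h\ge1$, then $J(1,h)=0$. If $h<1$, then (5) gives $J(h^2,h)>0>J(h,h)$. This proves the statements on zeros and signs. Continuity follows from the implicit function theorem on $(0,1)$, and from $h^2<\tau(h)<h$ at $h=1$.

In the variables $\rho=(1+h)/(t+h)$ and $\theta=t/(t+h)$, integration gives

$$J=\ln\rho-1+\frac1\rho-\theta\,\frac{(\rho-1)^2}{\rho}.$$

Solving $J=0$ yields (6). Conversely, in (6) we have $0<\theta<1/2$, because $0<\int_1^\rho\ln u\,du<(\rho-1)^2/2$. Hence $0<t<\min(h,1)$ and $J(t,h)=0$, which forces $h<1$ and $t=\tau(h)$. ∎

We call $(t,h)$ **admissible** if either $0<h\le a$ and $t=\tau(h)$, or $h=a$ and $0<t<\tau(a)$. The admissible pairs form a continuous path with two legs. First $h$ increases from $0$ to $a$, and then $t$ decreases from $\tau(a)$ to $0$.

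### 3.3. Main theorem: exact range of $AUC_{PR}$ at fixed $AUC_{ROC}$

**Theorem 3.3.** *Let $a>0$ and $0<c<1$. Exactly one admissible pair $(t,h)$ satisfies $S(t,h)=ac$. The values of $AUC_{PR}$ over ROC curves of area $1-c$ form the interval $[L(c),M(c)]$, where $M$ is given by (1) and*

$$L(c)=1-t+\frac{2t^2}{3(t+h)}-h\ln\frac{1+h}{t+h}.\tag{7}$$

*The pair is obtained as follows.*

*(i) If $ac\ge S(\tau(a),a)$, then $h=a$ and $t=a-\sqrt{a^2-6a(1-c)}$. For $a\ge1$, this condition reads $ac\ge(4a+1)/6$.*

*(ii) If $a\ge1$ and $5/6\le ac\le(4a+1)/6$, then $t=1$, $h=(6ac-1)/4$ and*

$$L(c)=\frac{8}{9(1+2ac)}.$$

*(iii) Otherwise, $h<\min(a,1)$ and $(t,h)$ has the form (6).*

*Each end of the interval is attained by exactly one curve. The minimizer is $g_*=g_{t,h}$, and its precision $p_*$ satisfies*

$$\int_0^1(p_g-p_*)^2\le T(g)-L(c)\qquad\text{for all }g\in\mathcal G_s.\tag{8}$$

**Remark 3.1.** Case (ii) covers most situations of interest on highly imbalanced data. For $a=100$, it applies whenever $0.332\le AUC_{ROC}\le0.991$.

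**Demonstration 3.4.**

*Existence of the pair.* Along the admissible path, $S$ is continuous, with limits $0$ and $a$ at the two ends. In case (i), it takes the value $s$ on the second leg, junction included. Solving the quadratic equation $S(t,a)=s$ with $t\le a$ gives the stated $t$. In case (ii), we use $S(1,h)=(4h+1)/6$ for $1\le h\le a$. In the remaining case, $s<S(\tau(b),b)$ with $b=\min(a,1)$, so $s$ is reached on the first leg at some $h<b$.

*The minimum.* Take any admissible pair with $S(t,h)=s$. Let $g_*=g_{t,h}$ and $\lambda=w(t,h)$. By construction, $w(x,g_*(x))=\lambda$ for $0<x\le t$. For $g\in\mathcal G_s$ and $x>0$, direct calculation gives

$$p_g-p_*=\frac{(p_g-p_*)^2}{p_g}-w(x,g_*)\,(g-g_*).$$

We integrate this identity and use $\int_0^1\lambda(g-g_*)=0$:

$$T(g)-T(g_*)=\int_0^1\frac{(p_g-p_*)^2}{p_g}-I,\qquad I=\int_t^1\big(w(x,h)-\lambda\big)\big(g(x)-h\big)\,dx.\tag{9}$$

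Let $z=\min(1,h^2/t)$, which lies in $[t,1]$. By (5), $w(x,h)-\lambda$ is nonnegative on $[t,z]$ and negative on $(z,1]$. As $g$ is nondecreasing,

$$\big(w(x,h)-\lambda\big)\big(g(x)-g(z)\big)\le0\qquad\text{on }[t,1].$$

It follows that $I\le(g(z)-h)\,J(t,h)$. On the first leg, $J(t,h)=0$. On the second, $J(t,h)>0$ and $g(z)\le a=h$. In both cases $I\le0$.

Since $p_g\le1$, equations (4) and (9) give (8). Thus $g_*$ is the unique minimizer. It determines $(t,h)$, so the pair is unique too.

*The maximum.* The value $M(c)$ is due to Mihelich et al. (2024), and we include a short proof. Let $g^+=a\mathbf 1_{[1-c,1]}$. For $g\in\mathcal G_s$,

$$\big(g(x)-g^+(x)\big)\Big(\frac1{x+a}-\frac1{1-c+a}\Big)\ge0,$$

because both factors are nonnegative before $1-c$ and nonpositive after it. As $g$ and $g^+$ have the same integral,

$$1-T(g)=\int_0^1\frac{g}{x+g}\ \ge\ \int_0^1\frac{g}{x+a}\ \ge\ \int_0^1\frac{g^+}{x+a}=1-M(c).$$

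Equality holds throughout if and only if $g=g^+$ almost everywhere.

*Intermediate values.* By dominated convergence, $T$ is continuous on the segment joining $g_*$ to $g^+$ in $\mathcal G_s$. ∎

**Corollary 3.5.** *For all $a>0$ and $0<c<1$,*

$$\frac{8}{9(1+2s)}\le L(c)<B(s)<\frac1{1+2s},\tag{10}$$

*with equality on the left exactly in case (ii). Hence $8/9<L(c)/B(s)<1$. This ratio tends to $8/9$ when $a\to\infty$ with $c\in(0,2/3]$ fixed.*

**Demonstration 3.6.** The Cauchy–Schwarz inequality gives

$$\frac49=\Big(\int_0^1\sqrt x\,dx\Big)^2\le T(g_*)\int_0^1(x+g_*)=L(c)\Big(\frac12+s\Big),$$

which is the large-sample form of (2). Equality means that $x+g_*(x)$ is proportional to $\sqrt x$. This happens exactly when $t=1$, that is, in case (ii).

The constant function $s$ differs from the unique minimizer, so $L(c)<B(s)$. The last inequality in (10) is Jensen's inequality for the strictly concave function $x\mapsto x/(x+s)$. Finally, for $c\le2/3$ case (ii) holds once $a$ is large, and $(1+2s)B(s)\to1$ as $s\to\infty$. ∎

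**Remark 3.2.** Finite datasets come arbitrarily close to $L$. For rational $a$, take $m$ positives and $am$ negatives, with $\lfloor mg_*(i/m)\rfloor$ negatives above the $i$-th positive. By dominated convergence, the two areas tend to $1-c$ and $L(c)$.

### 3.4. Exact range of $AUC_{ROC}$ at fixed $AUC_{PR}$

The next theorem confirms the minimum in Theorem 3.9 of Mihelich et al. (2024) and corrects its maximum.

**Theorem 3.7.** *The function $L$ is a decreasing bijection from $(0,1)$ onto $(B(a),1)$. At fixed $AUC_{PR}=y\in(B(a),1)$, the attainable values of $AUC_{ROC}$ are exactly those satisfying*

$$1-(1+a)\big(1-e^{-(1-y)/a}\big)\le AUC_{ROC}\le1-L^{-1}(y).$$

*If $a\ge1$ and $\frac2{3(1+a)}\le y\le\frac13$, the upper end equals $1-\frac{8-9y}{18ay}$.*

**Demonstration 3.8.** Let $c<c'$. Some convex combination of the minimizer for $c$ and the constant $a$ lies in $\mathcal G_{ac'}$, and it has a strictly smaller value of $T$. So $L$ is strictly decreasing. Its values lie in $(B(a),1)$, since $g_*$ is neither $0$ nor $a$.

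Every admissible pair gives the minimizer for $c=S(t,h)/a$. Along the admissible path, $P$ is continuous. It tends to $1$ at the start, since $B(h)\le P\le1$, and to $B(a)$ at the end. So $L$ is onto.

By Theorem 3.3, $c$ is compatible with $y$ if and only if $L(c)\le y\le M(c)$, that is, $L^{-1}(y)\le c\le M^{-1}(y)$. Inverting $M$ and the formula of case (ii) gives the stated expressions. ∎

### 3.5. Exact range for concave ROC curves

A ROC curve is concave when $g$ is convex and continuous with $g(0)=0$. This holds for every calibrated score (see Gneiting & Vogel, 2022). It implies $g(x)\le ax$, so $c\le1/2$, with equality only for the diagonal.

**Theorem 3.9.** *Let $a>0$ and $0<c<1/2$. The values of $AUC_{PR}$ over concave ROC curves of area $1-c$ are exactly those satisfying*

$$\frac1{1+2ac}\le AUC_{PR}\le1-2c+\frac{4c^2}{a+2c}+\frac{2ac(1-2c)}{(a+2c)^2}\ln\frac{1+a}{1-2c}.\tag{11}$$

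*The lower end is strictly above $B(ac)$, and the upper end is strictly below $M(c)$.*

**Demonstration 3.10.** By convexity, $u(x)=g(x)/x$ is nondecreasing. Chebyshev's integral inequality gives $s=\int_0^1xu\ge\frac12\int_0^1u$. Jensen's inequality then gives

$$T(g)=\int_0^1\frac{dx}{1+u(x)}\ge\frac1{1+\int_0^1u}\ge\frac1{1+2s}.$$

Equality holds for $g(x)=2sx$, which is allowed since $2s<a$.

For the maximum, put $x_0=1-2c$, $\beta=a/(2c)$ and $g^\sharp(x)=\beta\max(x-x_0,0)$. This is a convex element of $\mathcal G_s$ with $g^\sharp(1)=a$. The difference $D=g-g^\sharp$ is nonnegative on $[0,x_0]$, convex on $[x_0,1]$, and nonpositive at $1$. Let $z$ be the first point of $[x_0,1]$ where $D\le0$. Then $D\ge0$ on $[0,z)$, and $D\le0$ on $[z,1]$ by convexity.

The function $\psi=p_g/(x+g^\sharp)$ is nonincreasing, because $p_g=1/(1+u)$ is. Therefore

$$T(g^\sharp)-T(g)=\int_0^1D\psi\ \ge\ \psi(z)\int_0^1D=0.$$

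Integration gives

$$T(g^\sharp)=x_0+\frac{1-x_0}{1+\beta}+\frac{\beta x_0}{(1+\beta)^2}\ln\frac{1+a}{x_0},$$

which is the right side of (11).

Convex combinations of the two extremal functions give all intermediate values. The strict comparisons follow from (10) and from $g^\sharp\ne g^+$. ∎

### 3.6. Minimum and maximum on a finite dataset

We now rank $m$ positives and $n$ negatives without ties. Let $k_i$ be the number of negatives above the $i$-th positive. The label sequences with $AUC_{ROC}=1-c$ correspond to the integer vectors with

$$0\le k_1\le\dots\le k_m\le n,\qquad\sum_ik_i=U:=mnc.$$

We assume $0<U<mn$. Define

$$A=\frac1m\sum_{i=1}^m\varphi_i(k_i),\qquad\varphi_i(k)=\Big\langle\frac{x}{x+k}\Big\rangle_i.\tag{12}$$

With the convention $\langle F\rangle_i=\int_{i-1}^iF(x)\,dx$, the quantity $A$ is $AUC_{PR}$. With $\langle F\rangle_i=F(i)$, it is the average precision $AP$. We treat both at once.

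For $1\le k\le n$ and $1\le j\le m$, put

$$v_k(j)=\varphi_{m+1-j}(k-1)-\varphi_{m+1-j}(k),\qquad R_k(\ell)=\sum_{j=1}^{\ell}v_k(j),\qquad e_k=\max(m+1-k,1).$$

Thus $v_k(j)$ is the loss in $mA$ caused by placing the $k$-th negative above the $j$-th positive from the bottom. For $k\le r\le n$, also put

$$\mu_r=\max_{1\le\ell\le m}\frac{R_r(\ell)}{\ell},\qquad b_{k,r}=\max\{j:v_k(j)\ge\mu_r\},\qquad U_r=\sum_{k\le r}b_{k,r}.$$

**Theorem 3.11.** *Let $r$ be the least index with $U\le U_r$, or $r=n$ if there is none. Let $E=\sum_{k<r}e_k$. Let $H(q)$ be the sum of the $q$ largest terms of the list $\big(v_k(j):k<r,\ j>e_k\big)$, with $H(q)=-\infty$ if $q$ is negative or exceeds its length. The minimum of $A$ over rankings without ties having $U$ misordered pairs is*

$$A^{\min}=1-\frac1m\Big(\sum_{k<r}R_k(e_k)+\max_{0\le\ell\le m}\big[R_r(\ell)+H(U-E-\ell)\big]\Big).\tag{13}$$

**Demonstration 3.12.** We have $v_k(j)=\langle F_k\rangle_{m+1-j}$, where $F_k(x)=x/\big((x+k-1)(x+k)\big)$. We use two properties:

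- (a) $v_k(j)$ is strictly decreasing in $k$.
- (b) $v_k(j)$ is nondecreasing in $j$ for $j\le e_k$, and nonincreasing for $j\ge e_k$.

Property (a) is immediate. It shows that $\mu_k$ is strictly decreasing and that $b_{k,r}$ is well defined. For (b), note that for $x>1$,

$$\frac1{F_k(x-1)}-\frac1{F_k(x)}=\frac{(k-x)(k+x-1)}{x(x-1)}.$$

Hence $\langle F_k\rangle_i-\langle F_k\rangle_{i-1}$ is nonnegative for $2\le i\le k$ and nonpositive for $i>k$, under either convention.

Let $\ell_k$ be the number of positives below the $k$-th negative. We view it as the length of a row $k$ whose cells have weights $v_k(1),\dots,v_k(\ell_k)$. Telescoping (12) gives

$$A=1-\frac Wm,\qquad W=\sum_kR_k(\ell_k),\qquad\sum_k\ell_k=U.$$

Rankings correspond to nonincreasing vectors $(\ell_k)$. We maximize $W$ over all vectors in $\{0,\dots,m\}^n$ with sum $U$. By (a), exchanging $\ell_k<\ell_{k+1}$ increases $W$, so every maximizer is a ranking. Fix one.

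*Step 1: if $\ell_{k+1}>0$, then $\ell_k\ge e_k$.* Otherwise (a) and (b) give

$$v_{k+1}(\ell_{k+1})<v_k(\ell_{k+1})\le v_k(\ell_k+1).$$

Moving the last cell of row $k+1$ to row $k$ would then increase $W$.

*Step 2: $\ell_k=0$ for $k>r$.* Suppose that these rows contain $q>0$ cells. Then $r<n$, so $U\le U_r$. Step 1 gives $\ell_k\ge e_k$ for all $k\le r$. Moreover,

$$\sum_{k\le r}(b_{k,r}-\ell_k)=U_r-U+q\ge q.$$

We can therefore append $q$ cells to rows $k\le r$, at positions $j$ with $e_k<j\le b_{k,r}$. By (b), each has weight at least $\mu_r$. The $q$ cells in the later rows have total weight at most $q\mu_{r+1}<q\mu_r$, so exchanging them for the new cells would increase $W$.

*Step 3: $\ell_k\ge e_k$ for $k<r$.* By Step 1, we may assume $r\ge2$ and $\ell_r=0$. Write $\mu=\mu_{r-1}$ and $b_k=b_{k,r-1}$ for $k<r$.

By (b), the increments of $\ell\mapsto R_k(\ell)-\mu\ell$ are negative on a possibly empty initial stretch, then nonnegative up to $b_k$, then negative. This function vanishes at $0$. It is nonnegative at some $\ell\ge1$, because $\mu_k\ge\mu$. Hence it attains its maximum at $b_k$.

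Extend to length $b_k$ every row $k<r$ that is shorter. If this adds $q$ cells, it adds weight at least $q\mu$. Since $U>U_{r-1}$, the other rows contain more than $q$ cells beyond their positions $b_k$, each of weight less than $\mu$. Remove $q$ of these from the ends of the rows. If $q>0$, then $W$ has increased. So $q=0$, and $\ell_k\ge b_k\ge e_k$.

*Conclusion.* The maximizer consists of the first $e_k$ cells of each row $k<r$, some number $\ell$ of cells in row $r$, and $U-E-\ell$ cells from the list defining $H$. Thus $W$ is at most the expression in parentheses in (13).

Conversely, by (b) the $q$ largest terms of the list can be chosen to follow position $e_k$ consecutively in each row. Every finite candidate in (13) is therefore the weight of a vector with sum $U$. ∎

For $m=2$, $n=4$ and $U=6$, formula (13) for $AUC_{PR}$ selects the rows $(2,2,1,1)$. This is the ranking in the introduction.

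**Theorem 3.13.** *Let $Q=\lceil U/n\rceil$ and $d=Qn-U$. For $1\le j\le Q$, let $A_j$ be the value of (12) at the real vector*

$$\big(\underbrace{0,\dots,0}_{m-Q},\ \underbrace{n-d/j,\dots,n-d/j}_{j},\ \underbrace{n,\dots,n}_{Q-j}\big),$$

*and let $\bar A=\max_jA_j$. The maximum of $A$ over rankings without ties having $U$ misordered pairs satisfies*

$$\bar A-\frac1{8n}\le A^{\max}\le\bar A.$$

*We have $A^{\max}=\bar A$ whenever a maximizing $j$ divides $d$. For $AUC_{PR}$, we have $\bar A<M(c)$ unless $n$ divides $U$, in which case $A^{\max}=M(c)$.*

**Demonstration 3.14.** Take a maximizing ranking and let $i$ be the first index with $k_i>0$. Suppose $i\le m-Q$. Setting $k_i$ to zero raises $mA$ by

$$\Big\langle\frac{k_i}{x+k_i}\Big\rangle_i\ge\frac{k_i}{i+k_i}.$$

Since $(m-i)n\ge U$, we can return the $k_i$ units to later entries, filling from the right to preserve the order. Each unit raises an entry $i'>i$ to some value $k'>k_i$, and lowers $mA$ by $\langle F_{k'}\rangle_{i'}\le1/(i+k')<1/(i+k_i)$. The total change is positive, a contradiction. So the first $m-Q$ entries vanish.

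The last $Q$ differences $n-k_i$ are nonnegative and nonincreasing, with sum $d$. Such a vector is a convex combination of the $Q$ vectors having $j$ initial entries $d/j$ followed by zeros. Each $\varphi_i$ is convex, so $A^{\max}\le\bar A$.

Let $A_j=\bar A$. If $j$ divides $d$, the corresponding vector is a ranking. Otherwise $j\ge2$, so $\kappa=n-d/j>n/2$. Let $\eta$ be the fractional part of $\kappa$, and note that $j\eta$ is an integer. Among the $j$ entries equal to $\kappa$, round the last $j\eta$ up and the others down. This preserves the order and the sum.

Rounding down increases $A$. The upward changes total $j\eta(1-\eta)\le m/4$, and for $k\ge\kappa$,

$$|\varphi_i'(k)|=\Big\langle\frac x{(x+k)^2}\Big\rangle_i\le\frac1{4k}\le\frac1{2n}.$$

Hence $A$ decreases by at most $1/(8n)$.

Finally, for $AUC_{PR}$ each $A_j$ is the value of $T$ at a step function in $\mathcal G_s$. That function equals the unique maximizer $g^+$ exactly when $d=0$. ∎

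## 4. Consequences of the Previous Theorems

### 4.1. What a given $AUC_{ROC}$ guarantees

The table shows the ranges of $AUC_{PR}$, rounded to four decimals.

| $a$ | $AUC_{ROC}$ | Published range (1) | All curves (Theorem 3.3) | Concave curves (Theorem 3.9) |
|---|---|---|---|---|
| 1 | 0.875 | [0.7253, 0.9355] | [0.7246, 0.9355] | [0.8000, 0.9177] |
| 100 | 0.99 | [0.3069, 0.9901] | [0.2963, 0.9901] | [0.3333, 0.9809] |
| 100 | 0.875 | [0.0380, 0.8762] | [0.0342, 0.8762] | [0.0385, 0.7598] |
| 100 | 0.7 | [0.0163, 0.7025] | [0.0146, 0.7025] | [0.0164, 0.4167] |

The correction is small in the balanced example and about ten percent in the last two. Throughout case (ii) with $c<1/2$, concavity raises the worst case by a factor of exactly $9/8$.

The class sizes also matter. Take $m=20$, $n=2000$ and $AUC_{ROC}=0.875$. In Theorem 3.13 we get $Q=3$ and $d=1000$, and the best index is $j=1$. The exact maximum of $AUC_{PR}$ without ties is therefore $A_1\approx0.8518$, compared with $M(c)\approx0.8762$.

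### 4.2. When two ROC areas determine the order of the PR areas

**Corollary 4.1.** *Fix $a>0$ and $c_1,c_2\in(0,1)$. The inequality $AUC_{PR_1}\ge AUC_{PR_2}$ holds for all pairs of ROC curves with areas $1-c_1$ and $1-c_2$ if and only if*

$$c_2\ge(1+a)\big(1-e^{-(1-L(c_1))/a}\big).$$

**Demonstration 4.2.** Both ends of the interval in Theorem 3.3 are attained, so the property is equivalent to $L(c_1)\ge M(c_2)$. It remains to invert $M$. ∎

For example, let $a=100$ and take ROC areas $0.99$ and $0.30$. Corollary 4.1 of Mihelich et al. (2024) certifies that the first model has at least the PR area of the second, since $B(1)\approx0.3069$ exceeds $M(0.7)\approx0.3045$. In fact its PR area can be $8/27\approx0.2963$, so the order can be reversed.

Concavity allows much stronger conclusions. For the same $a$, (11) shows that a concave curve with ROC area $0.99$ has $AUC_{PR}\ge1/3$, while one with ROC area $0.65$ has $AUC_{PR}<0.32$.

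## 5. Conclusion

We have determined which pairs $(AUC_{ROC},AUC_{PR})$ are attainable at each class ratio, both for general and for concave ROC curves. The general result corrects the published minimum and the two results derived from it, on the maximum of $AUC_{ROC}$ and on model comparison. For finite rankings without ties, we obtained the exact minimum of $AUC_{PR}$ and of average precision, and their maximum to within $1/(8n)$. We leave open an exact formula for that maximum in the cases not settled by Theorem 3.13, as well as the exact finite-sample extremes when ties are allowed.

## Impact Statement

This work is theoretical. Its practical use is to prevent overstated guarantees when a PR area is inferred from a reported ROC area.

## References

Boyd, K., Costa, V. S., Davis, J., and Page, C. D. Unachievable region in precision-recall space and its effect on empirical evaluation. In *ICML*, 2012.

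Davis, J. and Goadrich, M. The relationship between precision-recall and ROC curves. In *ICML*, pp. 233–240, 2006.

Ginsberg, W. The multiplant firm with increasing returns to scale. *Journal of Economic Theory*, 9(3):283–292, 1974.

Gneiting, T. and Vogel, P. Receiver operating characteristic (ROC) curves: equivalences, beta model, and minimum distance estimation. *Machine Learning*, 111, 2022.

Hughes-Oliver, J. M. Population and empirical PR curves for assessment of ranking algorithms. arXiv:1810.08635, 2018.

Jiang, W. Statistical views on average precision: Confidence intervals and test-set sizes. arXiv:2612.21154, 2026.

Joachims, T. Optimizing search engines using clickthrough data. In *KDD*, pp. 133–142, 2002.

McDermott, M. B. A., et al. A closer look at AUROC and AUPRC under class imbalance. arXiv:2401.06091, 2024.

Mihelich, M., Castagnos, F., and Dognin, C. Interplay of ROC and precision-recall AUCs: Theoretical limits and practical implications in binary classification. In *ICML*, PMLR 235:35639–35646, 2024.

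Myerson, R. B. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

Su, W., Yuan, Y., and Zhu, M. Threshold-free evaluation of medical tests for classification and prediction: Average precision versus area under the ROC curve. arXiv:1310.5103, 2013.

Yue, Y., Finley, T., Radlinski, F., and Joachims, T. A support vector method for optimizing average precision. In *SIGIR*, pp. 271–278, 2007.
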